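# A game of information with many players

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several players transmit messages about a signal taking finitely many values, through channels with correlated noise. A Bayesian public votes on a fixed date, and until then each player may adjust their signal-to-noise ratio, up to a cap, in response to the polls. For any number of players with bounded, piecewise continuous objectives, the game is shown to have an exact Markov perfect equilibrium in mixed rates in each of two situations. In the first, the public also receives nondegenerate background news, which may be arbitrarily weak. In the second, the signal is binary, there is no background news, and the game is constant-sum apart from ties, which reward nobody. With independent noises the equilibrium is pure. The players control the volatility of the state, so the classical existence theory does not apply. The proof shows that their incentives, suitably normalised, remain Hölder continuous however erratically information is released. For a winner-takes-all election on an exponentially distributed date, without background news, an equilibrium is given explicitly.

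## I. Introduction

An election campaign is seldom planned once and then left to run. There are often more than two candidates, and each reads the polls before deciding how much to say next. Consider, for example, three candidates who release noisy information to a public that follows the Bayes rule. None of them can choose the direction in which opinion moves, but each can influence how fast it moves. A candidate far ahead would like opinion to stand still, and a candidate far behind would like it to move. In a closer race the preference depends on how fast everyone will make opinion move later. Are there rules of conduct, depending only on the current poll and the time left, from which no candidate ever wishes to depart?

The purpose of this paper is to prove that there are, for any number of players, any caps on their rates, and any nonsingular correlation between their channels. The objectives are bounded and piecewise continuous. I assume either that there is some nondegenerate background news, or that there is none, the signal is binary, and the game is constant-sum away from unrewarded ties.

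The model is due to Brody [1], who studied two players with constant rates and proposed two further problems: games with more players, and games with time-dependent rates. I treat these together, and also let the rates respond to the polls. Brody and Yuasa [2] computed the winning probabilities in a three-candidate race at a given rate, and found that they need not be monotone in that rate. The players therefore cannot be divided in advance into maximisers and minimisers, as they are in [1].

What results is a nonzero-sum stochastic differential game with controlled volatility. The standard existence theorems for Markov equilibria, such as [3, 4], concern control of the drift. Best responses then depend on first derivatives of the value functions, which are stable under approximation. Here they depend on the signs of second derivatives, and these derivatives oscillate along with the strategies. For controlled volatility, Buckdahn, Cardaliaguet and Rainer [5] obtain limits of approximate equilibrium payoffs for two players, using history-dependent threats. Exact equilibria are known in stationary one-dimensional games about the speed of learning [6, 7]. In diffusion ranking games they are known for two players, with approximate equilibria for many [8]. Outside explicitly solvable models, I know of no earlier theorem giving exact Markov equilibria for asymmetric games with controlled volatility and a fixed deadline.

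The difficulty is overcome as follows. The generators associated with different information sources commute. As a result, the marginal values of information to all the players solve one and the same Fokker–Planck equation, run backwards from the election day. Solutions of this equation can be very irregular, but their ratios are continuous. Such ratios are the normalised adjoint solutions of Bauman [9] and Escauriaza [10]. A player needs only the sign of the marginal value, so continuity of a ratio is enough.

Section II sets up the game and states the theorem. Section III solves the game played at a single instant, in closed form for equal caps and equal nonnegative correlations. Section IV proves the required estimates, and Section V constructs the equilibrium. Section VI describes equilibria of electoral competitions in more detail, and Section VII lists what remains open.

## II. Information fusion and the statement of the result

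Let the signal $X$ take distinct real values $x_0=0,x_1,\dots,x_d$, each with positive prior probability. Nobody knows $X$. There are $n\ge2$ players, and player $i$ transmits

$$\xi^i_t=X\int_0^t\sigma^i_s\,ds+\epsilon^i_t,\qquad 0\le\sigma^i_s\le b_i ,$$

where $b_i>0$. The noises are standard Brownian motions with a positive definite correlation matrix $\Sigma$. The public observes the messages and the rates. It may also observe background news $\eta_t=g(X)t+B_t$, where $B$ is an independent vector Brownian motion. Write $g_j=g(x_j)$, with $g_0=0$.

Let $\pi^j_t$ be the posterior probability of $x_j$. I describe the poll by the log-odds $Y^j_t=\log(\pi^j_t/\pi^0_t)$, $j=1,\dots,d$. The Bayes rule gives

$$dY^j_t=x_j\,\sigma_t\cdot\Sigma^{-1}d\xi_t-\tfrac12x_j^2\,Q(\sigma_t)\,dt+g_j\cdot d\eta_t-\tfrac12|g_j|^2dt,\qquad Q(\sigma)=\sigma\cdot\Sigma^{-1}\sigma. \tag{1}$$

I call $Q$ the *speed*. It is the squared fused rate of [1, 2], evaluated at each instant. (Proposition 3 of [1] uses a different time-dependent rate, built from the present values of the messages. The public here remembers their whole history.) By the Cauchy–Schwarz inequality, $Q(\sigma)\ge\sigma_i^2$ for each $i$.

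Write $\mathbb E_0$ for expectation conditional on $X=0$. Under this measure, and at speed $c$, the poll has generator $cL+L_0$, where

$$L=\tfrac12\sum_{j,l}x_jx_l\,\partial_j\partial_l-\tfrac12\sum_jx_j^2\,\partial_j,\qquad L_0=\tfrac12\sum_{j,l}g_j\cdot g_l\,\partial_j\partial_l-\tfrac12\sum_j|g_j|^2\partial_j .$$

These operators have constant coefficients, and both annihilate $h(y)=1+\sum_je^{y_j}$. Player $i$ receives $u_i(Y_T)$ on the election day $T$. Starting from the poll $y$, the expected reward is

$$\mathbb E_0\big[h(Y_T)\,u_i(Y_T)\big]\big/h(y). \tag{2}$$

The *tie set* $\mathcal T$ is a finite union of sets $\{\beta_0+\sum_j\beta_je^{y_j}=0\}$ with $(\beta_1,\dots,\beta_d)\ne0$. These are hyperplanes in the posterior probabilities. I assume that each $u_i$ is bounded, continuous off $\mathcal T$, and lower semicontinuous. The main example is the indicator of the event that candidate $i$ has strictly the largest support.

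I consider two situations.

**(A)** The vectors $g_1,\dots,g_d$ are linearly independent. They may be arbitrarily small, and no relation between the objectives is required.

**(B)** As in [1], $X\in\{0,1\}$ and there is no background news. The sum $\sum_iu_i$ is constant off $\mathcal T$.

Let $\bar c$ be the largest feasible speed. Put $\underline c=0$ in case (A) and $\underline c=\min_ib_i^2$ in case (B). In both cases $cL+L_0$ is uniformly elliptic for $c\in[\underline c,\bar c]$.

A *mixed rate* $\nu_i$ is a probability measure on $[0,b_i]$. As usual in continuous time [11], it represents a rate that is continually and independently redrawn. The speed $Q(\nu)$ is thus the average of $Q$ under $\nu_1\otimes\dots\otimes\nu_n$. There is no common randomisation. Player $i$ *accelerates* if $\nu_i$ maximises the speed given the other mixed rates, and *brakes* if $\nu_i$ minimises it.

A *Markov strategy* is a Borel choice of a mixed rate $\nu_i(\tau,y)$, where $\tau>0$ is the time left. Given such strategies, a *play* from $(T,y)$ is a continuous adapted process with $Y_0=y$, on some filtered probability space, such that

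$$f(Y_t)-\int_0^t(c_sL+L_0)f(Y_s)\,ds,\qquad c_s=Q\big(\nu(T-s,Y_s)\big),$$

is a martingale on $[0,T]$ for all $f\in C_c^\infty$. A *deviation* by player $i$ is defined in the same way, with $\nu_i$ replaced by any progressively measurable mixed rate. Rewards are given by (2). The strategies form a *Markov perfect equilibrium* if, from every $(T,y)$, a play exists, its law is unique, and no deviation increases the reward of the player who deviates.

**Theorem.** *Under either (A) or (B), the game has a Markov perfect equilibrium with the following properties.*

*(i) The equilibrium rewards $V_i(\tau,y)$ are continuous and satisfy $L(hV_i)=r_iw$ in the sense of distributions, with $r_i$ locally Hölder continuous. The weight $w\ge0$ is common to all players, is locally square integrable, and has positive integral over every nonempty open set.*

*(ii) Player $i$ accelerates where $r_i>0$ and brakes where $r_i<0$. Where no $r_i$ vanishes, the mixed rates depend only on the signs of the $r_i$, and solve the finite-dimensional problem (3) below.*

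*(iii) If $\Sigma^{-1}$ has no negative entry, in particular if the noises are independent, then all the rates are pure.*

## III. Solution to the instantaneous game

The construction will produce averages of speeds. We must realise such averages without common randomisation, so it is useful to interpolate between accelerating and braking. For $\theta,p\in[0,1]^n$ and $a\in\prod_i[0,b_i]$, set

$$\nu_i=\theta_i\big[p_i\delta_{b_i}+(1-p_i)\delta_0\big]+(1-\theta_i)\delta_{a_i},$$

and let $q(\theta,p,a)$ be the resulting speed. Define

$$\Gamma(\theta)=\max_p\min_a\,q(\theta,p,a). \tag{3}$$

Call $(\theta,p,a)$ *optimal* if $p$ attains the maximum and $a$ attains the minimum for that $p$. This is a version of the team-maxmin construction of von Stengel and Koller [12].

**Proposition 1.** *The function $\Gamma$ is continuous, and the optimal triples form a compact set. If $\theta_i=1$ then $\Gamma(\theta)\ge b_i^2$. At an optimal triple, every player with $\theta_i=1$ accelerates and every player with $\theta_i=0$ brakes.*

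*Proof.* The first two claims follow from the continuity of $q$ on a compact set. For the lower bound, take $p_i=1$ and use $Q(\sigma)\ge\sigma_i^2$.

A player with $\theta_i=0$ minimises the speed over pure rates, and hence over mixed ones. Next, $q$ depends only on those $a_j$ with $\theta_j<1$. It is strictly convex in them, because $Q$ is strictly convex and with positive probability they are all used together. The minimiser is therefore unique in the relevant coordinates. By the envelope theorem, $\min_aq$ has the same directional derivatives in $p$ as $q$ has at that minimiser.

Now $q$ is affine in each $p_i$. The first-order condition at the maximum thus implies that $p_i$ maximises $q$ with all other variables fixed. Since $Q$ is convex in $\sigma_i$, no mixed rate does better than the best one supported on $\{0,b_i\}$. Hence a player with $\theta_i=1$ accelerates. □

For $r\in\mathbb R^n$, let $F(r)$ be the face of the cube on which $\theta_i=1$ if $r_i>0$ and $\theta_i=0$ if $r_i<0$. Faces are connected, so

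$$I(r)=\Gamma(F(r))$$

is a compact interval. A continuous surjection between compact metric spaces has a Borel right inverse. Applying this to the optimal triples over each face gives a Borel map

$$(r,c)\longmapsto\nu[r,c],\qquad c\in I(r), \tag{4}$$

which depends on $r$ only through its signs. The profile $\nu[r,c]$ has speed $c$. In it, player $i$ accelerates if $r_i>0$ and brakes if $r_i<0$.

If $\Sigma^{-1}$ has no negative entry, then $Q$ is increasing in each rate, and (4) can be chosen pure. Players with $r_i>0$ use $b_i$, and those with $r_i<0$ use $0$. The rest use a common fraction of their caps, chosen by the intermediate value theorem to give speed $c$.

In the symmetric case the rates can be written down.

**Proposition 2.** *Let all caps equal $1$ and all correlations equal $\rho\in[0,1)$, and put $\gamma_m=\rho/(1+(m-1)\rho)$. At a vertex $\theta$ with $m\ge1$ accelerating players,*

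$$\Gamma(\theta)=\frac1{1-\rho}\,\max_{0\le M\le m}\Big[M-\gamma_mM^2-\gamma_n\{M\}\big(1-\{M\}\big)\Big],$$

*where $\{M\}$ is the fractional part. For a maximising $M$, the following profile is optimal. Among the accelerating players, $\lfloor M\rfloor$ use rate $1$, at most one more uses rate $1$ with probability $\{M\}$ and rate $0$ otherwise, and the rest use rate $0$. Every braking player uses rate $\gamma_mM$.*

*Proof.* We have $(1-\rho)Q(\sigma)=\sum_i\sigma_i^2-\gamma_n(\sum_i\sigma_i)^2$. Let $M=\sum p_i$, with sums now taken over the accelerating players. The braking players minimise the speed by all choosing $\gamma_mM$, which lies in $[0,1]$. Separating means and variances gives

$$(1-\rho)\min_aq=\sum p_i^2-\gamma_mM^2+(1-\gamma_n)\sum p_i(1-p_i)=M-\gamma_mM^2-\gamma_n\sum p_i(1-p_i).$$

For fixed $M$ the last sum is concave, so it is smallest at an extreme point, where at most one $p_i$ is fractional. □

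For $n=2$ and $m=1$ these are the rates appearing in Proposition 1 of [1]. For $n=3$ and $\rho>0$ they are as follows, with $p$ truncated to $[0,1]$.

| | Accelerating players | $p$ | Braking rate |
|---|---|---|---|
| $m=1$ | rate $1$ with probability $p$ | $(1+\rho)/(4\rho^2)$ | $\rho p$ |
| $m=2$ | one at rate $1$, the other at rate $1$ with probability $p$ | $(1-3\rho^2)/(2\rho^2)$ | $\rho(1+p)/(1+\rho)$ |

It is notable that for $\rho\ge1/\sqrt3$, one of the two players who want the public to learn quickly falls silent. That player's channel then supplies a sample of pure noise, which helps the public to decode the other messages.

## IV. Continuity of the incentives

Suppose for now that the speed is a given function $c(\tau,y)\in[\underline c,\bar c]$, smooth with bounded derivatives. Then $W=hV_i$ solves

$$\partial_\tau W=cLW+L_0W. \tag{5}$$

The gain from a momentary increase in speed is proportional to $z=LW$. Since $L$ commutes with $L_0$, we have

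$$\partial_\tau z=L(cz)+L_0z. \tag{6}$$

This is the Fokker–Planck equation of the diffusion with generator $\mathcal A=cL^*+L_0^*$, where the star reverses the sign of the first-order terms. Let $w>0$ be the density of that diffusion when its initial density is the standard normal density $\phi$. Then $w$ also solves (6), and $z/w$ has the same sign as $z$.

We need estimates that do not involve derivatives of $c$. Throughout this section, constants are independent of the function $c$. The first estimates use the classical perturbation argument of Cordes, and are related to the duality estimates for reaction–diffusion systems [13].

**Proposition 3.** *Assume (A) or (B).*

*(i) Let $Y$ be a continuous process with any initial law and generator $c_sL+L_0$, where $c_s\in[\underline c,\bar c]$ is progressively measurable. Its occupation measure $\mathbb E_0\int\mathbf 1\{(s,Y_s)\in\cdot\}\,ds$ has a density $\mu$ with $\|s^de^{-\Lambda s}\mu\|_2\le C$. Here $\Lambda$ and $C$ depend only on the model.*

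*(ii) If $W$ is a smooth solution of (5) in an open set $D$, and $D'\subset D$ is compact, then $\|LW\|_{L^2(D')}\le C\sup_D|W|$.*

*(iii) In case (B), let $Y$ start from a point, and allow any progressively measurable speed $c_s\in[0,\bar c]$. Then the weighted measure $\mathbb E_0\int c_s\mathbf 1\{(s,Y_s)\in\cdot\}\,ds$ has a locally square integrable density.*

*Proof.* Put $P=\partial_\tau+\Lambda-\bar cL-L_0$, and let $\kappa>0$ be an ellipticity constant of $\underline cL+L_0$. At spatial frequency $\omega$, write

$$A=\tfrac12(\bar c-\underline c)\Big(\sum_jx_j\omega_j\Big)^2,\qquad A'=\Lambda+\kappa|\omega|^2 .$$

The symbol of $P$ has modulus at least $A+A'$. The symbol of $(\bar c-\underline c)L$ has modulus at most $A+C|\omega|$, which is at most $A+A'/2$ if $\Lambda$ is large. Since $A\le CA'$, the operator $\nabla^2P^{-1}$ is bounded on $L^2(\mathbb R^{1+d})$, and

$$(\bar c-\underline c)\,\|LP^{-1}\|\le\vartheta<1. \tag{7}$$

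(i) A process given on a finite interval can be continued at speed $\bar c$, so assume that $Y$ is defined for all $s\ge0$. Let $\mu^\varepsilon(s,\cdot)$ be the density of $-Y_s+\varepsilon\mathcal N$, with $\mathcal N$ an independent standard normal vector. It solves (6) weakly, with the coefficient

$$c^\varepsilon(s,y)=\mathbb E_0[c_s\mid -Y_s+\varepsilon\mathcal N=y]\in[\underline c,\bar c].$$

The function $f=s^de^{-\Lambda s}\mu^\varepsilon\,\mathbf 1\{s>0\}$ lies in $L^2$ and satisfies

$$Pf=L\big((c^\varepsilon-\bar c)f\big)+f_1,\qquad f_1=d\,s^{d-1}e^{-\Lambda s}\mu^\varepsilon\,\mathbf 1\{s>0\}.$$

By (7), $(1-\vartheta)\|f\|_2\le\|P^{-1}f_1\|_2$. The kernel of $P^{-1}$ is a damped heat kernel, which belongs to $L^\ell$ for $1\le\ell<1+2/d$. Young's inequality with $\ell=2d/(2d-1)$, followed by Hölder's inequality, gives

$$\|f\|_2\le C\|f_1\|_{2d/(d+1)}\le C\|f\|_2^{1-1/d}\,\|e^{-\Lambda s}\mu^\varepsilon\|_1^{1/d}.$$

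The last norm equals $1/\Lambda$. Hence $\|f\|_2\le C$, and we let $\varepsilon\to0$.

(ii) By (7), $\|\nabla^2f\|_2\le C\|(\partial_\tau+\Lambda-cL-L_0)f\|_2$ for $f\in C_c^\infty$. Take $f=\zeta^2W$, with $\zeta\in C_c^\infty(D)$ equal to $1$ on $D'$, and put $S=\sup_D|W|$. This gives the first of the inequalities

$$\|\zeta^2\nabla^2W\|_2\le C\big(S+\|\zeta\nabla W\|_2\big),\qquad \|\zeta\nabla W\|_2^2\le CS\big(\|\zeta^2\nabla^2W\|_2+\|\zeta\nabla W\|_2\big).$$

Integration by parts gives the second. Together they bound both norms by $CS$.

(iii) Here $L=\frac12(\partial_y^2-\partial_y)$ and $L_0=0$. Define $\mu^\varepsilon$ and $c^\varepsilon$ as in (i), but with $Y_s$ in place of $-Y_s$. The tail $\Phi=\int_y^\infty\mu^\varepsilon$ satisfies $\partial_s\Phi=-\frac12e^{-y}\partial_y(e^yc^\varepsilon\mu^\varepsilon)$. Since $\mu^\varepsilon$ decays faster than any exponential, integration by parts gives

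$$\frac d{ds}\int e^y\Phi^2\,dy=-\int e^yc^\varepsilon(\mu^\varepsilon)^2\,dy .$$

Initially $\int e^y\Phi^2\le\int e^y\Phi=e^{Y_0+\varepsilon^2/2}$. Thus $\iint e^y(c^\varepsilon\mu^\varepsilon)^2\le\bar c\,e^{Y_0+\varepsilon^2/2}$, and we let $\varepsilon\to0$. □

The next estimate is the central one. For operators without lower-order terms, this kind of regularity goes back to [9, 10]. I give a direct proof of the form needed here.

The proof uses the Harnack inequality of Krylov and Safonov [14]. If $G\ge0$ solves $(\partial_s+\mathcal A)G=0$ on $[s_0,s_0+2R^2]\times B_{2R}(y_0)$, with $R\le1$, then

$$G(s_0+R^2,y_0)\le C\,G(s_0,y)\qquad\text{for }|y-y_0|\le R .$$

Here $C$ depends only on the dimension, the ellipticity, and the bounds on the coefficients. Bounded solutions of such equations, including (5), also satisfy interior Hölder estimates with the same dependence.

**Proposition 4.** *Assume (A) or (B). Let $D\subset(0,\infty)\times\mathbb R^d$ be open and let $D'\subset D$ be compact. There are $\alpha>0$ and $C$, independent of $c$, such that every smooth solution $z$ of (6) in $D$ satisfies*

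$$\|z/w\|_{C^\alpha(D')}\le C\,\|z\|_{L^1(D)} .$$

*Proof.* For $(\tau_0,y_0)\in D'$, write $B_R=B_R(y_0)$ and

$$\mathcal C_R=(\tau_0-R^2,\tau_0]\times B_R,\qquad \mathcal E_R=\mathcal C_{KR}\cap\{\tau\le\tau_0-9R^2\},\qquad\mathcal M(R)=\iint_{\mathcal C_R}w .$$

The number $K\ge5$ will be fixed in Step 4. Choose $R_0\le1$ so that the closure of $\mathcal C_{R_0}$ lies in $D$ for every centre in $D'$.

*Step 1: comparison of two solutions.* Let $2KR\le R_0$, and let $z$ and $v\ge0$ be smooth solutions of (6) on the closure of $\mathcal C_{2KR}$. I claim that at every point of $\mathcal C_R$,

$$|z|\iint_{\mathcal E_R}v\;\le\;C_K\,v\iint_{\mathcal C_{3R}}|z| . \tag{8}$$

Fix $\tau_1\in(\tau_0-R^2,\tau_0]$ and a nonzero $f\ge0$ in $C_c^\infty(B_R)$. Let $G$ solve $(\partial_s+\mathcal A)G=0$ in $\mathcal C_{2KR}\cap\{s<\tau_1\}$, with $G(\tau_1)=f$ and zero lateral boundary values. Then $G\ge0$, so its outward conormal derivative is nonpositive. By Green's formula, $\int Gv\,dy$ is nondecreasing in $s$. Averaging over the times in $\mathcal E_R$ gives

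$$\int f\,v(\tau_1)\ge(KR)^{-2}\Big(\inf_{\mathcal E_R}G\Big)\iint_{\mathcal E_R}v. \tag{9}$$

Let $\mathcal S$ consist of the base and the side of $\mathcal C_{2R}\cap\{s\le\tau_1\}$, and put $G_*=\max_{\mathcal S}G>0$. Outside $\overline{B_R}$, the function $G$ extends by zero to $s>\tau_1$ as a smooth solution. Each point of $\mathcal S$ can therefore be joined to each point of $\mathcal E_R$ by a Harnack chain that runs down the side and then spreads out below the base. The length of the chain is bounded in terms of $K$. Hence

$$G_*\le C_K\inf_{\mathcal E_R}G. \tag{10}$$

Take a smooth $\zeta\ge0$ that equals $1$ on $\mathcal C_{2R}$, vanishes near and beyond the base and side of $\mathcal C_{3R}$, and satisfies $|(\partial_s+\mathcal A)\zeta|\le CR^{-2}$. For $s\le\tau_1$, put $\psi=G$ in $\mathcal C_{2R}$ and $\psi=\min(G,2G_*\zeta)$ outside it. Near $\mathcal S$ we have $G<2G_*\zeta$, so the two definitions agree there.

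A minimum of supersolutions is a weak supersolution, so $(\partial_s+\mathcal A)\psi\le CG_*R^{-2}$ weakly. Likewise $|z|=\max(z,-z)$ is a weak subsolution of (6). Both functions are Lipschitz and nonnegative. Moreover $\psi(\tau_1)=f$, and $\psi$ vanishes near the base and side of $\mathcal C_{3R}$. Testing each inequality against the other function and adding, we obtain

$$\int f\,|z(\tau_1)|\le CG_*R^{-2}\iint_{\mathcal C_{3R}}|z| .$$

Combine this with (9) and (10), and let $f$ concentrate at a point. This proves (8).

*Step 2: a polynomial lower bound on mass.* There is an $N$ such that

$$\int_{B_R}w(\tau)\ge C^{-1}R^{N-2}\qquad\text{for }R\le R_0,\quad\tau_0-R_0^2\le\tau\le\tau_0 . \tag{11}$$

To see this, take a smooth $f$ with $\mathbf 1_{B_{R/2}}\le f\le\mathbf 1_{B_R}$. Let $G(s,y)$ be the expectation of $f$ at time $\tau$ for the $\mathcal A$-diffusion started at $(s,y)$. By Chebyshev's inequality, $G(\tau-\varepsilon R^2,y_0)\ge\frac12$ for a small fixed $\varepsilon$. The Harnack inequality gives

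$$G(\tau-2s,y_0)\ge C^{-1}G(\tau-s,y_0)\qquad\text{for }0<s\le\min(1,\tau/2).$$

After $O(1+\log(1/R))$ such steps, and a bounded number of further Harnack steps, we find that $G(0,y)\ge C^{-1}R^{N-2}$ for $|y|\le1$. Since $\int fw(\tau)=\int G(0)\phi$, this proves (11). In particular $\mathcal M(R)\ge C^{-1}R^N$.

*Step 3: little mass arrives from far away.* For $2KR\le R_0$, and with $C_0$ independent of $K$,

$$\mathcal M(3R)\le C_0\iint_{\mathcal E_R}w+C_0e^{-K}\mathcal M(KR). \tag{12}$$

Let $\chi$ be the function $\exp\big(-\sqrt{1+|y-y_0|^2/R^2}\big)$, cut off smoothly between the radii $(K-1)R$ and $KR$. Then $\chi\ge e^{-4}$ on $B_{3R}$, and

$$\frac d{d\tau}\int\chi w=\int w\,\mathcal A\chi\le CR^{-2}\Big(\int\chi w+e^{-K}\int_{B_{KR}}w\Big).$$

For $\tau\in(\tau_0-9R^2,\tau_0]$, Gronwall's inequality over an interval of length $9R^2$ gives

$$\int_{B_{3R}}w(\tau)\le C\int_{B_{KR}}w(\tau-9R^2)+CR^{-2}e^{-K}\mathcal M(KR).$$

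Integrating in $\tau$, and using $K^2>18$, proves (12).

*Step 4: decay of oscillation.* Fix $K$ so large that $2C_0e^{-K}\le(2K)^{-2N}$, and put $R_j=(2K)^{-j}R_0$. By (8) with $v=w$, together with (11),

$$\sup_{\mathcal C_{R_1}}|z/w|\le C\|z\|_{L^1(D)} .$$

Call $j\ge1$ *good* if $\mathcal M(3R_j)\le2C_0\iint_{\mathcal E_{R_j}}w$. If $j$ is not good, then (12) gives $\mathcal M(R_j)\le(2K)^{-2N}\mathcal M(R_{j-1})$. But $\mathcal M$ is increasing, $\mathcal M(R_0)\le1$, and $\mathcal M(R_J)\ge C^{-1}(2K)^{-NJ}$. It follows that at least $J/2-C$ of the indices $1,\dots,J$ are good.

Let $j\ge2$ be good, and let $r_-$ and $r_+$ be the infimum and supremum of $z/w$ on $\mathcal C_{R_{j-1}}$. On that cylinder, $z-r_-w$ and $r_+w-z$ are nonnegative solutions whose sum is $(r_+-r_-)w$. One of them, say $v$, therefore satisfies

$$\iint_{\mathcal E_{R_j}}v\ge\frac{r_+-r_-}{4C_0}\,\mathcal M(3R_j).$$

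Apply (8) to this $v$, with $w$ in place of $z$. We obtain $v/w\ge(r_+-r_-)/(4C_0C_K)$ on $\mathcal C_{R_j}$. Thus the oscillation of $z/w$ shrinks by a fixed factor at every good index, and it cannot grow at the others. It therefore decays like a power of the radius. To compare two nearby points of $D'$, centre the cylinders at the one with the larger $\tau$. □

## V. Construction of the equilibrium

We can now prove the Theorem. The players are first made to react to their incentives with a small delay, and the delay is then sent to zero.

*Step 1: delayed reactions.* For each $k\ge1$, choose smooth functions $u_i^k$ with bounded derivatives, such that $u_i^k(y)$ lies between the infimum and supremum of $u_i$ on $B_{1/k}(y)$. In case (B) we also require $\sum_iu_i^k$ to be constant. Convolution with a common mollifier achieves this. Let $\psi_k$ be a smooth probability density supported in $[1/k,2/k]\times B_{1/k}(0)$. Define

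$$\partial_\tau W_i^k=c^kLW_i^k+L_0W_i^k,\qquad W_i^k(0)=hu_i^k,\qquad z_i^k=LW_i^k,$$

$$c^k=\psi_k*\hat c^k,\qquad \hat c^k=\Gamma\big(\mathbf 1\{z_1^k\ge0\},\dots,\mathbf 1\{z_n^k\ge0\}\big), \tag{13}$$

with $\hat c^k=\bar c$ for $\tau<0$.

The speed $c^k$ up to time $(j+1)/k$ depends only on the solution up to time $j/k$. So (13) is solved by a succession of linear Cauchy problems. Each $W_i^k/h$ is the bounded solution of a uniformly parabolic equation with no zeroth-order term, whose coefficients are smooth and bounded with bounded derivatives. Hence $W_i^k$ is smooth and $|W_i^k|\le h\sup|u_i|$.

In case (B), parabolicity is maintained for the following reason. At each stage $\sum_iW_i^k$ is a constant multiple of $h$, so $\sum_iz_i^k=0$. At every point some $z_i^k$ is therefore nonnegative, and Proposition 1 gives $\hat c^k\ge\underline c$.

*Step 2: the limit.* Let $w^k$ be the density of Section IV for the speed $c^k$, and put $r_i^k=z_i^k/w^k$. By Proposition 3(i), applied to the negative of the $\mathcal A$-diffusion, $w^k$ is bounded in $L^2_{\rm loc}$ on $\{\tau>0\}$. By Proposition 3(ii), so is $z_i^k$. Proposition 4 and the Hölder estimate for (5) then give a subsequence along which, on $\{\tau>0\}$,

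$$W_i^k\to W_i,\quad r_i^k\to r_i\quad\text{locally uniformly},\qquad w^k\rightharpoonup w,\quad c^kw^k\rightharpoonup v\quad\text{weakly in }L^2_{\rm loc}. \tag{14}$$

The $r_i$ are locally Hölder continuous, and $LW_i=r_iw$. By (11), $w$ has positive integral over every nonempty open set.

Fix a sign pattern $e\in\{-1,0,1\}^n$. Let $U_e$ be the open set on which $e_ir_i>0$ for every $i$ with $e_i\ne0$. On any compact subset of $U_e$ we have $\hat c^k\in I(e)$ for large $k$. Since $I(e)$ is an interval, the same is true of $c^k$. Therefore

$$w\min I(e)\le v\le w\max I(e)\qquad\text{almost everywhere on }U_e .$$

Every point belongs to the set $U_e$ for its own sign pattern.

Take Borel versions of $v$ and $w$. Put $c=v/w$ wherever $w>0$ and this ratio lies in $I(r)\cap[\underline c,\bar c]$, and put $c=\max I(r)$ elsewhere. In case (B), $\sum_ir_i=0$, so $\max I(r)\ge\underline c$. Thus in both cases

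$$c\in I(r)\cap[\underline c,\bar c]\ \text{ everywhere},\qquad v=cw\ \text{ almost everywhere}.$$

The proposed equilibrium is $\nu(\tau,y)=\nu[r(\tau,y),c(\tau,y)]$, given by (4). It has properties (ii) and (iii). A play exists from every state, because a stochastic differential equation with bounded Borel coefficients and uniformly nondegenerate diffusion has a weak solution [15, §2.6].

*Step 3: the election day.* The value $W_i^k(\tau,y')/h(y')$ is the expectation of $u_i^k$ after time $\tau$ along a diffusion started at $y'$. The coefficients of this diffusion are bounded uniformly in $k$. By the choice of $u_i^k$ and lower semicontinuity,

$$\liminf_{\tau\to0,\ y'\to y}W_i(\tau,y')\ge h(y)u_i(y), \tag{15}$$

and $W_i(\tau,y')$ converges to $h(y)u_i(y)$ if $y\notin\mathcal T$.

A play almost surely does not end in $\mathcal T$. Indeed, let $M_t=\beta_0+\sum_j\beta_je^{Y^j_t}$, where some $\beta_l\ne0$ with $l\ge1$. Both $M$ and $e^{Y^l}$ are martingales, and ellipticity gives $d\langle M\rangle_t\ge\kappa\beta_l^2e^{2Y_t^l}dt$. Jensen's inequality and the Burkholder–Davis–Gundy inequality yield

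$$\mathbb E_0[M_T^2\mid\mathcal F_t]\ge M_t^2+C^{-1}(T-t),\qquad\mathbb E_0[M_T^4\mid\mathcal F_t]\le C\big(M_t^4+(T-t)^2\big),$$

where $C$ is a locally bounded function of $Y_t$. By the Cauchy–Schwarz inequality, $\mathbb P_0(M_T\ne0\mid\mathcal F_t)$ stays bounded away from zero along almost every path as $t\uparrow T$. It converges to $\mathbf 1\{M_T\ne0\}$, so $M_T\ne0$ almost surely.

*Step 4: no deviation is profitable.* Let $Y$ be a deviation by player $i$ from $(T,y)$, with speed $c_t$. In this step, functions of the state are evaluated at $(T-t,Y_t)$. By the choice of (4),

$$(c_t-c)\,r_i\le0\qquad\text{at all times}. \tag{16}$$

In case (B) a deviation may slow the poll below $\underline c$, or stop it altogether, and a correction is needed. Let $H^k$ solve (5) with speed $c^k$ and initial value

$$H^k(0,y)=2\int(e^{y-y'}-1)^+\phi(y')\,dy' .$$

Then $LH^k(0)=\phi$ and $0\le H^k(0)\le4h$. The maximum principle gives $0\le H^k\le4h$. Uniqueness for (6), among solutions of exponential growth, gives $LH^k=w^k$.

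Fix $0<t_1<t_2<T$ and an open ball $B$ containing $y$. Let $S_j$ be the earlier of $t_j$ and the exit time from $B$, and put $D'=[T-t_2,T]\times\bar B$. In case (B), set

$$\delta_k=\sup_{D'}|r_i^k-r_i|,\qquad \widetilde W^k=W_i^k+\delta_kH^k .$$

In case (A), set $\delta_k=0$ and $\widetilde W^k=W_i^k$. In either case $\widetilde W^k\to W_i$ uniformly on $D'$, and Itô's formula gives

$$\mathbb E_0\Big[\widetilde W^k\Big]_{S_1}^{S_2}=\mathbb E_0\int_{S_1}^{S_2}(c_t-c^k)\,w^k\,(r_i^k+\delta_k)\,dt. \tag{17}$$

Consider first the times at which $c_t<\underline c$, which occur only in case (B). At such times (16) forces $r_i\ge0$, so $r_i^k+\delta_k\ge0$. Also $c_t<c^k$. The integrand in (17) is therefore nonpositive.

Let $J$ be the set of remaining times in $[S_1,S_2]$. The two measures

$$\mathbb E_0\int_J\mathbf 1\{(T-t,Y_t)\in\cdot\}\,dt,\qquad\mathbb E_0\int_Jc_t\,\mathbf 1\{(T-t,Y_t)\in\cdot\}\,dt$$

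do not depend on $k$, and they have densities in $L^2(D')$. In case (A) this follows from Proposition 3(i), since $t\ge t_1$ on $J$ up to a null set. In case (B) it follows from Proposition 3(iii), since $c_t\ge\underline c>0$ on $J$. We may therefore pass to the limit in (17) using (14):

$$\mathbb E_0\big[W_i\big]_{S_1}^{S_2}\le\mathbb E_0\int_J(c_t-c)\,w\,r_i\,dt\le0 .$$

For a play we have $c_t=c\ge\underline c$ throughout, and both inequalities are equalities.

Now let $t_1\downarrow0$, enlarge the ball, and let $t_2\uparrow T$. These limits are justified by $|W_i|\le Ch$ and the integrability of $\sup_{t\le T}h(Y_t)$. By (15) and Fatou's lemma,

$$\mathbb E_0\big[h(Y_T)u_i(Y_T)\big]\le W_i(T,y).$$

By Step 3, equality holds for every play. Hence no deviation is profitable, and $V_i=W_i/h$, which gives property (i).

*Step 5: the law of a play is unique.* Fix $0<t_*<T$ and $f\in C_c^\infty$. Let $U^k$ solve (5) with speed $c^k$ for $\tau>T-t_*$, with $U^k(T-t_*)=f$. By the estimates used in Step 2, both $U^k$ and $LU^k/w^k$ converge locally uniformly on $\{\tau>T-t_*\}$ along a further subsequence. As in Step 3, the limit of $U^k$ attains the value $f$ continuously.

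The argument of Step 4, with no correction term, now shows that $\mathbb E_0f(Y_{t_*})=\lim_kU^k(T,y)$ for every play from $(T,y)$. So all plays from a given state have the same one-dimensional distributions. For a martingale problem with bounded Borel coefficients, this property at every starting state implies uniqueness in law [16, §6.2]. The Theorem is proved. □

In case (A) the argument about ties in Step 3 applies to deviations as well. The Theorem then holds under any rule for breaking ties.

## VI. Analysis of electoral competitions

Suppose that a binary issue is contested by candidates arranged along a political spectrum, each of whom wins if opinion ends in a certain range. The equilibrium then has a simple shape.

**Proposition 5.** *In case (B), let the $u_i$ be the indicators of open intervals that partition the line apart from their endpoints. The equilibrium can be chosen so that, for each $i$ and each $\tau>0$, there is an interval of polls, possibly empty or unbounded, with $r_i\le0$ inside it and $r_i\ge0$ outside it.*

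*Proof.* Obtain $u_i^k$ by smoothing each jump, in the variable $\pi=\pi^1$, with a common narrow unimodal kernel. This meets the requirements of Step 1 of Section V. Then

$$z_i^k(0)=\tfrac12h\,\pi^2(1-\pi)^2\,\partial_\pi^2u_i^k$$

has compact support, and it does not take the signs $-,+,-$ at any three increasing points.

We now use Sturm's nodal argument (see [17]). The function $z_i^k$ is a bounded solution of (6) on $[0,\tau]\times\mathbb R$. By the maximum principle, every component of $\{z_i^k\ne0\}$ in this strip meets the initial line. Disjoint paths across a strip preserve their order. The pattern $-,+,-$ therefore cannot occur at time $\tau$.

The same is true of $r_i^k$, and hence of the limit $r_i$. The required interval is the convex hull of $\{y:r_i(\tau,y)<0\}$. □

Thus on each day two thresholds separate the polls at which a candidate weakly prefers slow news from those at which the candidate weakly prefers fast news. The proof does not locate these thresholds. If the date of the election is memoryless, however, the corresponding regions can be found explicitly, and neither (A) nor (B) is needed.

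For the next result I work under the real-world measure, on an infinite horizon. Without background news the poll then has generator $c_t\hat L$, where $\hat Lf=h^{-1}L(hf)$. Plays and deviations are defined with this generator. Let $Z$ denote the poll run at unit speed:

$$Z_s^j=y_j+x_j(Xs+\epsilon_s)-\tfrac12x_j^2s ,$$

where $\epsilon$ is a standard Brownian motion independent of $X$.

**Proposition 6.** *Let $X$ take finitely many values, let there be no background news, and let the $u_i$ be indicators of disjoint Borel sets. Suppose that the election takes place at an independent exponential time of rate $\lambda$. At the poll $y$, let the players use a fixed optimal triple of (3) for the vertex $\theta_i=1-u_i(y)$, so that the leader brakes and everyone else accelerates. This is a Markov perfect equilibrium. Writing $c^*(y)$ for its speed, candidate $i$ wins with probability*

$$\mathbb E\int_0^\infty\frac{\lambda\,u_i(Z_s)}{c^*(Z_s)}\exp\Big(-\int_0^s\frac{\lambda\,ds'}{c^*(Z_{s'})}\Big)\,ds . \tag{18}$$

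*Proof.* At every poll some player accelerates, so $c^*\ge\min_ib_i^2$. By a time change, any play or deviation can be written as $Y_t=Z_{\Theta_t}$, where $\Theta_t=\int_0^tc_s\,ds$ and $Z$ has the law above. The probability space is enlarged if $\Theta_\infty<\infty$. For a play, $\Theta$ is the inverse of $s\mapsto\int_0^sds'/c^*(Z_{s'})$. This gives existence and uniqueness in law.

Fix the path of $Z$, and let $v(s)$ be the integral in (18) computed for the path shifted by $s$. Then $0\le v\le1$, and almost everywhere

$$v'=\lambda\,\big(v-u_i(Z)\big)/c^*(Z).$$

Consider a deviation by player $i$. Where $u_i=1$ we have $c_t\ge c^*$ and $v-u_i\le0$. Where $u_i=0$ we have $c_t\le c^*$ and $v-u_i\ge0$. In both cases

$$\frac d{dt}\,v(\Theta_t)=\frac{\lambda c_t}{c^*(Y_t)}\big(v(\Theta_t)-u_i(Y_t)\big)\le\lambda\big(v(\Theta_t)-u_i(Y_t)\big).$$

Multiplying by $e^{-\lambda t}$ and integrating gives

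$$\int_0^\infty\lambda e^{-\lambda t}u_i(Y_t)\,dt\le v(0),$$

with equality for a play. The expectation of the left side is the winning probability, and that of the right side is (18). □

Together with Proposition 2, this gives equilibrium strategies in closed form for any number of candidates, when the caps are equal, the correlations are equal and nonnegative, and the date is memoryless.

## VII. Remaining open problems

The Theorem does not cover a signal with three or more values when the election date is fixed and there is no background news at all. The operator $L$ is then degenerate, and the Harnack inequality behind Proposition 4 is not available. Arbitrarily weak nondegenerate news gives existence, as does a memoryless date in a winner-takes-all race, but I do not know whether an exact Markov equilibrium always exists without either. Nor do I claim that the equilibrium is unique, or that the thresholds of Proposition 5 have a closed form.

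Another problem is to include a running cost of advertising, or the disinformation drift of [1]. In either case a player's choice would depend on the size of the marginal value of information as well as on its sign. Proposition 4 controls this size only relative to the irregular weight $w$, so a further idea is needed.

In summary, under (A) or (B) the game of information has an exact Markov perfect equilibrium, for any number of players who respond to the polls. Whether a player accelerates or brakes is decided by the sign of one continuous function of the poll and the time left, and the rates then come from a finite-dimensional max–min problem.
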